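\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\disc}{disc}

\title{Optimal Randomized Quasi-Monte Carlo Features\\ for Kernel Approximation}
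\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a shift-invariant kernel can be approximated by $M$ randomized quasi-Monte Carlo (RQMC) Fourier features. These are equally weighted features built from points that are each uniform on the unit cube. For scrambled nets, \citet{HH} proved a pointwise mean square error of $O(M^{-2}\log^d M)$ and a deterministic uniform error of $O(M^{-1}\log^{2d}M)$. Under their condition on the spectral measure, and with the same feature map, we construct RQMC point sets whose uniform error never exceeds $5/M$ and has second moment at most $M^{-2-c/\log\log M}$. For the Cauchy kernel the second moment is at most $M^{-2-c}$. For the Gaussian kernel it decays faster than every power of $M$: among RQMC point sets with star discrepancy at most $M^{\theta-1}$, the optimal mean square error is
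\[
M^{-(2\theta+o(1))\log\log M/\log\log\log M}
\]
in every fixed dimension and for every $\theta\in(0,1]$. The other upper bounds also come with lower bounds of the same form. In kernel ridge regression with the Gaussian kernel and $n$ observations, $n^{o(1)}$ such features retain the statistical error rate of the exact estimator.
\end{abstract}

\section{Introduction}

Kernel methods are expensive on large data sets, and random features \citep{RR} are a standard way to reduce their cost. The kernel is written as an integral, which is replaced by an average of $M$ terms. Independent Monte Carlo (MC) sampling gives an error of order $M^{-1/2}$. Quasi-Monte Carlo (QMC) points \citep{HSH} and their randomizations \citep{HH} give $M^{-1}$ up to powers of $\log M$, with exponents that grow with the dimension.

One might expect $M^{-1}$ to be essentially the limit for RQMC features. Every frequency has the spectral distribution, so a few frequencies fall far out in its tails, and each carries weight $1/M$. We show that the remaining frequencies can be chosen to cancel the contribution of these few on the data domain, without changing the distribution of any single frequency. This removes all logarithmic factors from the deterministic bound of \citet{HH}. It also takes the root mean square error below $M^{-1}$ by more than any power of $\log M$. For the Gaussian kernel the error becomes superpolynomially small, and we determine the optimal exponent, including its leading constant.

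The construction has two parts. First, the sampling error in the tails is imitated by a signed density in the region where frequencies are plentiful, and this density is subtracted from the sampling intensity there. The correction is linear in an error of mean zero, so the marginal distributions are unchanged. Second, the corrected intensity is turned into points of equal weight by an unbiased rounding scheme whose error is very small on the data domain.

\subsection{Background on QMC and RQMC}

The star discrepancy of points $\mathbf h_1,\dots,\mathbf h_M\in[0,1]^{d+1}$ is
\[
D^*_M=\sup_{\mathbf a\in[0,1]^{d+1}}\Big|\frac1M\#\{i:\mathbf h_i\le \mathbf a\}-\prod_{j}a_j\Big|.
\]
By an \emph{RQMC point set} we mean random points $\mathbf h_1,\dots,\mathbf h_M$, each uniform on $[0,1]^{d+1}$, with any joint distribution. Requirements on $D_M^*$ are stated separately and are understood to hold almost surely. The main examples are the scrambled nets of \citet{Owen}, which have $D_M^*=O(M^{-1}\log^dM)$ for a fixed base and quality parameter. Our point sets have $D_M^*\le M^{\theta-1}$, where $\theta>0$ is as small as desired. We prove that polylogarithmic discrepancy has to be given up in order to gain a power of $M$.

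\subsection{Literature Review}

QMC feature maps were studied by \citet{ASYM}, and \citet{HSH} proved a uniform error of $O(M^{-1}\log^{2d+1}M)$ for Halton points. The closest work to ours is \citet{HH}, whose bounds are recalled in \eqref{eq:old} below. Their variance calculation builds on \citet{Liu}. To our knowledge these are the best earlier rates for RQMC Fourier features. \citet{Reid} pose the choice of a coupling of the frequencies as a multi-marginal optimal transport problem and solve instances with two frequencies. Our theorems describe the large-$M$ behavior of such a problem when the error is measured uniformly over the domain.

Faster convergence is known when unequal weights are allowed. Examples are quadrature features \citep{Dao,BZM,CLM}, RQMC with importance sampling \citep{OWH}, and randomized trapezoidal rules \citep{GKS}. Such rules lie outside the class considered here, and they can converge faster than our lower bounds permit. For deterministic rules with equal weights, \citet{Peled} shows how to match perturbed moments, and gives moment-based lower bounds in the tradition of Bernstein. Proposition~\ref{prop:bulk} and Lemma~\ref{lem:lower} are related to these results. The additional difficulty here is that the law of each node is prescribed.

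We use several known tools. Lemma~\ref{lem:sample} is the argument of \citet{BF}, run with the unbiased steps of \citet{DT}; see \citet{AD} for low-discrepancy sets under general measures. Lemma~\ref{lem:dipole} borrows from noise-shaping quantization \citep{Gunturk} the idea of pushing rounding errors into differences of high order. Lemma~\ref{lem:filter} combines Runge's theorem with the standard majority-vote amplification of polynomials.

\subsection{Organization}

Section~\ref{sec:approx} states the average and deterministic error bounds and the corresponding lower bounds. Section~\ref{sec:krr} treats kernel ridge regression. The proofs are in Appendix~\ref{app:proofs}, and four technical lemmas are in Appendix~\ref{app:lemmas}.

\section{Approximating Kernel Functions with RQMC}\label{sec:approx}

Let $\cX\subset\R^d$ and $K(\x,\x')=\int e^{i(\x-\x')^\top\omega}\dd\mu(\omega)$. Here $\mu=\mu_1\otimes\dots\otimes\mu_d$, and each $\mu_j$ is a symmetric probability measure with continuous distribution function $\Phi_j$. Write $\boldsymbol\Phi^{-1}$ for the coordinatewise quantile map and $T_j=1-\Phi_j$ for the tail function.

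\begin{definition}[RQMC features; \citealp{HH}]
Given an RQMC point set $\mathbf h_i=(\mathbf t_i,b_i)$, put $\omega^{(i)}=\boldsymbol\Phi^{-1}(\mathbf t_i)$ and
\[
K_M(\x,\x')=\frac2M\sum_{i=1}^M\cos(\x^\top\omega^{(i)}+2\pi b_i)\cos(\x'^\top\omega^{(i)}+2\pi b_i).
\]
\end{definition}

The estimator $K_M$ is unbiased. We work under the condition used by \citet{HSH} and \citet{HH}.

\begin{condition}\label{cond}
The set $\cX$ is compact, and there is $C_0>0$ such that $(\Phi_j^{-1})'(t)\le C_0/\min(t,1-t)$ for all $j$ and all $t\in(0,1)$.
\end{condition}

It holds for the Gaussian kernel $e^{-\|\x-\x'\|^2/2}$ and for the Cauchy kernel $\prod_j(1+(x_j-x_j')^2)^{-1}$. The latter has $T_j(y)=e^{-y}/2$ for $y\ge0$. Other bandwidths reduce to these by rescaling $\cX$. Define
\[
\cE_M=\sup_{\x,\x'\in\cX}|K_M(\x,\x')-K(\x,\x')|,\qquad
V_M=\sup_{\x,\x'\in\cX}\E|K_M(\x,\x')-K(\x,\x')|^2 ,
\]
so that $V_M\le\E\cE_M^2$. Under Condition~\ref{cond}, \citet[Theorems 2.9 and 2.11]{HH} show for scrambled Sobol' nets that
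\begin{equation}\label{eq:old}
V_M=O\Big(\frac{\log^dM}{M^2}\Big),\qquad \cE_M=O\Big(\frac{\log^{2d}M}{M}\Big)\quad\text{almost surely}.
\end{equation}
Our average upper bounds are for the larger quantity $\E\cE_M^2$, and the lower bounds are for the smaller quantity $V_M$. Constants, $o(1)$ terms and the meaning of ``large'' may depend on $d$, $K$, $\cX$ and $\theta$.

\subsection{Average Error Bound}

The first theorem covers every kernel satisfying Condition~\ref{cond} (see Appendix~\ref{pf:general} for the proof).

\begin{theorem}\label{thm:general}
Assume Condition~\ref{cond} and fix $\theta\in(0,1]$. There is $c>0$ such that, for every large even $M$, some RQMC point set with $D_M^*\le M^{\theta-1}$ satisfies
\[
\E\cE_M^2\le M^{-2-c/\log\log M}.
\]
Suppose in addition that $T_j(y)\ge e^{-C(1+y)}$ for some $C$, all $j$ and all $y\ge0$, as for the Cauchy kernel. Then the bound can be replaced by $M^{-2-c}$.
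\end{theorem}

The factor $M^{-c/\log\log M}$ is eventually smaller than every negative power of $\log M$. It replaces the factor $\log^dM$ in \eqref{eq:old}, and the supremum is now inside the expectation. For the Gaussian kernel the gain is much larger (Appendix~\ref{pf:gauss}).

\begin{theorem}\label{thm:gauss}
Let $K$ be the Gaussian kernel, let $\cX$ be compact, and fix $\theta\in(0,1]$. For every large even $M$, some RQMC point set with $D_M^*\le M^{\theta-1}$ satisfies
\[
\E\cE_M^2\le M^{-(2\theta+o(1))\log\log M/\log\log\log M}.
\]
\end{theorem}

The next theorem shows that these rates have the right form (Appendix~\ref{pf:lower}).

\begin{theorem}\label{thm:lower}
Let $\cX$ be compact with nonempty interior.
\begin{enumerate}
\item[(a)] For the Gaussian kernel and $\theta\in(0,1]$, every RQMC point set with $D^*_M\le M^{\theta-1}$ has
\[
V_M\ge M^{-(2\theta+o(1))\log\log M/\log\log\log M}.
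\]
\item[(b)] For the Cauchy kernel there is $C$ such that, for large $M$, every RQMC point set has $V_M\ge M^{-C}$.
\item[(c)] There are a kernel satisfying Condition~\ref{cond}, a constant $C$ and infinitely many even $M$ for which every RQMC point set has $V_M\ge M^{-2-C/\log\log M}$.
\item[(d)] For the Gaussian and Cauchy kernels and any fixed $C,a>0$, every RQMC point set with $D_M^*\le CM^{-1}\log^aM$ has $V_M\ge M^{-2-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The discrepancy constraint is vacuous for $\theta=1$. Theorems~\ref{thm:gauss} and~\ref{thm:lower}(a) then give the optimal exponent over all couplings of $M$ Gaussian Fourier features. Part (d) shows that no sharper analysis of scrambled nets can gain a power of $M$ in \eqref{eq:old} for these kernels.
\end{remark}

\subsection{Deterministic Error Bound}

The same point sets attain the optimal deterministic error up to an absolute constant (Appendix~\ref{pf:det}).

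\begin{theorem}\label{thm:det}
For large even $M$, the point sets constructed for Theorems~\ref{thm:general} and~\ref{thm:gauss} satisfy
\[
\cE_M\le 5/M\quad\text{almost surely}.
\]
Conversely, suppose that Condition~\ref{cond} holds, $\mu$ has unbounded support and $\cX$ has nonempty interior. Then $\operatorname{ess\,sup}\cE_M\ge2/M$ for every RQMC point set.
\end{theorem}

\begin{remark}
The results are asymptotic in fixed dimension, and we make no claim about performance at moderate $M$. The point sets depend on $K$, $\cX$ and $M$, and frequencies may be repeated. They are not initial segments of one sequence. We do not treat the kernels without shift invariance that \citet{HH} also consider.
\end{remark}

\section{Application in Kernel Ridge Regression}\label{sec:krr}

Let $(\x_i,y_i)_{i\le n}$ be i.i.d.\ in $\cX\times\R$. The kernel ridge regression estimator is
\[
\hat f_\lambda(\x)=\mathbf k_\x^\top(\mathbf K+n\lambda\mathbf I)^{-1}\mathbf y,
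\]
where $\mathbf K=[K(\x_i,\x_j)]_{i,j}$ and $\mathbf k_\x=[K(\x_i,\x)]_i$. Let $\hat f_{\lambda,M}$ be the same expression with $K_M$ in place of $K$, the features being independent of the data. Given the features, it costs $O(nM^2+M^3)$ operations.

For a regression function of smoothness $r\in[1/2,1]$, \citet{HH} retain the error rate of $\hat f_\lambda$ with $n^{1/(2r+1)}\ge n^{1/3}$ features, up to logarithms. For the Gaussian kernel, Theorem~\ref{thm:gauss} and a standard perturbation bound give the following (Appendix~\ref{pf:krr}).

\begin{theorem}\label{thm:krr}
In the setting of Theorem~\ref{thm:gauss}, assume $\E y_1^2<\infty$ and $\lambda\in[1/n,1]$. Use the point set of that theorem with
\[
M=2\big\lceil n^{(4/\theta)\log\log\log n/\log\log n}\big\rceil=n^{o(1)}.
\]
Then $\E\sup_{\x\in\cX}|\hat f_{\lambda,M}(\x)-\hat f_\lambda(\x)|^2\le n^{-3}$ for large $n$.
\end{theorem}

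In particular, $\hat f_{\lambda,M}$ inherits from $\hat f_\lambda$ every rate for the squared $L^2$ error, in expectation or in probability, down to the parametric rate $1/n$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Results in Sections~\ref{sec:approx} and~\ref{sec:krr}}\label{app:proofs}

Throughout, $M$ is large, $N=M/2$, $L=\log M$, $L_2=\log L$ and $L_3=\log L_2$. Fix $D\ge1$ with $\cX-\cX\subset[-D,D]^d$. Unnumbered constants $c,C$ do not depend on $M$ and may change from line to line.

For a finite signed measure $\sigma$, its \emph{mass} is $\sigma(\R^d)$ and $\|\sigma\|$ is its total variation. Put $\hat\sigma(z)=\int e^{iz^\top\omega}\dd\sigma(\omega)$ and
\[
\|\sigma\|_D=\sup_{z\in[-D,D]^d}|\hat\sigma(z)|,\qquad
\disc\sigma=\sup\{|\sigma(Q)|: Q\text{ a product of intervals}\}.
\]
A \emph{sample} of a nonnegative measure $\nu$ of integer mass $n$ is a random sum $P$ of $n$ unit point masses with $\E P=\nu$. Bounds on random measures hold almost surely. All constructions can be made measurably in their inputs, so they may be applied conditionally.

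The lemmas of Appendix~\ref{app:lemmas} use only this notation and may be read first. They define $\Delta=O(L^{2d+1})$, the seminorm $[\,\cdot\,]_{v,R}$, the interpolation maps $\cN_u$ and $\bar\cN_v$, and the constant $C_1$.

\subsection{The Construction}

Fix $\tau\in(0,1]$ and call $Q_q=\tau(q+[0,1)^d)$, $q\in\Z^d$, the \emph{grid cubes}. In this subsection $r\ge\sqrt L$ is an integer, and $H$ is a nonempty union of at most $L^{2d}$ grid cubes, connected through common faces. We first show that a measure with large density on $H$ has a very accurate sample.

\begin{proposition}\label{prop:bulk}
There is $C_2=C_2(d,D,\tau)\ge2$ with the following property. Every measure $\nu$ on $H$ of integer mass with $C_2^r\,\Leb|_H\le\nu\le N\mu$ has a sample $P$ such that
\[
\disc(P-\nu)\le C_2^r,\qquad \|P-\nu\|_D\le(C_2/r)^r .
\]
\end{proposition}

\begin{proof}
Since $L\le r^2$, fixed powers of $L$ and $r$ can be absorbed into factors $C^r$.

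\emph{Step 1: rounding on a grid.} Let $h=\tau/r$ and $S=H\cap h\Z^d$. Choose a spanning tree of the nearest-neighbor graph on $S$. With $G$ as in Lemma~\ref{lem:dipole}, let $\Gamma$ be the set of points $s+hg\be_j$, where $\{s,s+h\be_j\}$ is a tree edge and $g\in G$. Then $|\Gamma|\le C^r$. Since $G\subset[0,1-1/r]\cup\{1\}$, the points $\gamma$ and $\gamma+u$ lie in the same grid cube of $H$ whenever $\gamma\in\Gamma$ and $u\in[0,h/r)^d$.

A signed measure $w$ of mass zero on $u+S$ is a linear combination of the measures $\delta_{u+s+h\be_j}-\delta_{u+s}$ over tree edges. Apply Lemma~\ref{lem:dipole} to each term, with $\xi=hz_j$, so that $|\xi|\le D/r$. Summing gives a random integer-valued measure $Z$ of mass zero on $u+\Gamma$ with
\begin{equation}\label{eq:round}
\E Z=w,\qquad\|Z-w\|\le C^r,\qquad\|Z-w\|_D\le(C/r)^r.
\end{equation}

\emph{Step 2: two reservoirs.} To subtract such a measure $Z$, we need spare points at its atoms. Placing these points causes an error of its own. We therefore use two independent reservoirs, each of which corrects the placement error of the other.

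Let $n\ge r$ be an integer to be chosen. Let $U_1,U_2$ be independent and uniform on $[0,h/n)^d$, and set
\[
\Pi_i=n\sum_{\gamma\in\Gamma}\delta_{U_i+\gamma},\qquad \rho=\E\Pi_i,\qquad\eta_i=\Pi_i-\rho.
\]
Suppose for now that $2\rho\le\nu$. Independently of $U_1,U_2$, draw a sample $P_0$ of $\nu-2\rho$ by Lemma~\ref{lem:sample}(a), and put $\eta_0=P_0-(\nu-2\rho)$. By \eqref{eq:semi},
\begin{equation}\label{eq:sizes}
\sum_{Q_q\subset H}[\eta_0|_{Q_q}]_{\tau q,\tau}\le2^dL^{2d}\Delta,\qquad
\sum_{Q_q\subset H}[\eta_i|_{Q_q}]_{\tau q,\tau}\le n|\Gamma|\frac{dh}{n\tau}\le d|\Gamma|\quad(i=1,2).
\end{equation}
The second bound holds because $\eta_i$ is an average over $u\in[0,h/n)^d$ of the measures $n\sum_\gamma(\delta_{U_i+\gamma}-\delta_{u+\gamma})$, and the two points of each pair lie in one grid cube. Neither bound involves $n$.

Let $\mathcal I_u\eta=\sum_{Q_q\subset H}\cN_{\tau q+u}(\eta|_{Q_q})$, using Lemma~\ref{lem:newton} with side $\tau$, radius $\tau$ and order $r$. Define
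\[
w_1=\mathcal I_{U_1}(\eta_0+\eta_2),\qquad w_2=\mathcal I_{U_2}\eta_1 .
\]
Each $w_i$ has mass zero and lives on $U_i+S$. The argument of $\mathcal I_{U_i}$ has mean zero and is independent of $U_i$, so $\E w_i=0$ by linearity. Conditionally on $(P_0,U_1,U_2)$, round $w_i$ to $Z_i$ as in Step~1. By \eqref{eq:round}, \eqref{eq:sizes} and Lemma~\ref{lem:newton}, we have $\|Z_i\|\le C_*^r$ for a constant $C_*=C_*(d,D,\tau)\ge2$ that does not depend on $n$.

\emph{Step 3: assembly.} Take $n=\lceil C_*^r\rceil$. The measure $\rho$ lives on $H$ and has density at most $n|\Gamma|(n/h)^d$. Hence $2\rho\le\nu$ if $C_2$ is large enough. The measures $\Pi_i-Z_i$ are nonnegative and integer-valued, and $\E Z_i=0$. Therefore
\[
P=P_0+(\Pi_1-Z_1)+(\Pi_2-Z_2)
\]
is a sample of $\nu$. From $P-\nu=\eta_0+\eta_1+\eta_2-Z_1-Z_2$ we get $\disc(P-\nu)\le\Delta+4n|\Gamma|+2n$. Finally,
\[
P-\nu=(\eta_0+\eta_2-w_1)+(\eta_1-w_2)+(w_1-Z_1)+(w_2-Z_2).
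\]
Each term has $\|\cdot\|_D\le(C/r)^r$, by Lemma~\ref{lem:newton}, \eqref{eq:sizes} and \eqref{eq:round}. Enlarging $C_2$ completes the proof.
\end{proof}

The next proposition reduces the upper bounds to finding a linear map that moves errors from a larger set $W$ into $H$.

\begin{proposition}\label{prop:transfer}
Suppose $N\mu\ge8C_2^r\,\Leb$ on $H$. Let $W\supset H\cup\{0\}$ be a bounded Borel set with $\beta:=N\mu(W^c)\le1$. Let $\cS\sigma=\int\cS\delta_\omega\dd\sigma(\omega)$ be a mass-preserving linear map from signed measures on $W$ to signed measures on $H$. Assume that $\disc\sigma\le1$ implies
\begin{equation}\label{eq:sweep}
|\cS\sigma|\le\frac{N\mu}{8(\Delta+1)},\qquad\|\cS\sigma\|\le\Theta,\qquad\|\sigma-\cS\sigma\|_D\le\varepsilon,
\end{equation}
where $\Theta\ge1$. Then there are an RQMC point set with $MD^*_M\le C(\Delta\Theta+C_2^r)$ and an event $\mathcal A$ of probability $\beta$ such that
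\begin{equation}\label{eq:master}
N\cE_M\le(\Delta+1)\varepsilon+(C_2/r)^r+2\beta+2\cdot\mathbf 1_{\mathcal A}.
\end{equation}
In particular, $\E\cE_M^2\le CM^{-2}\big(\Delta^2\varepsilon^2+(C_2/r)^{2r}+\beta\big)$.
\end{proposition}

\begin{proof}
Since $N\mu(H)\ge4$, there is $\alpha\in[1/4,1/2]$ such that $\nu_2=\alpha N\mu|_H$ has integer mass. Since $\beta\le1$, we can write $N\mu-\nu_2=\nu_0+\nu_1$, where $\nu_0$ is a probability measure, $\nu_1\ge0$ and $\nu_1(W^c)=0$. Draw $\omega_*$ from $\nu_0$, and draw a sample $P_1$ of $\nu_1$ by Lemma~\ref{lem:sample}(a). The event $\mathcal A=\{\omega_*\notin W\}$ has probability $\beta$.

Let $\zeta=\delta_{\omega_*}-\nu_0$. Obtain $\zeta'$ from $\zeta$ by moving all mass outside $W$ to the origin. Then $\|\zeta-\zeta'\|\le2\beta+2\cdot\mathbf 1_{\mathcal A}$. The measure $\sigma=P_1-\nu_1+\zeta'$ lives on $W$, has mass zero and mean zero, and satisfies $\disc\sigma\le\Delta+1$.

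By \eqref{eq:sweep}, the measure $\nu=\nu_2-\cS\sigma$ lies between $N\mu/8$ and $N\mu$ on $H$. It has the same mass as $\nu_2$. Conditionally on $(\omega_*,P_1)$, draw a sample $P_2$ of $\nu$ by Proposition~\ref{prop:bulk}. As $\E\cS\sigma=0$, the sum $P=\delta_{\omega_*}+P_1+P_2$ is a sample of $N\mu$. Moreover,
\[
P-N\mu=(\zeta-\zeta')+(\sigma-\cS\sigma)+(P_2-\nu).
\]
Thus $\disc(P-N\mu)\le4+(\Delta+1)(1+\Theta)+C_2^r$, and $\|P-N\mu\|_D$ is at most the right side of \eqref{eq:master}. Now apply Lemma~\ref{lem:sample}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

Integrating the bound in Condition~\ref{cond} gives, for $0\le y\le y'$,
\begin{equation}\label{eq:tail}
T_j(y)\ge e^{(y'-y)/C_0}\,T_j(y'),\qquad\text{and hence}\qquad\mu_j([y,y'])\ge(y'-y)\,T_j(y')/C_0 .
\end{equation}
Fix $\tau\le1/D$ so small that $T_j(2\tau)\ge1/4$ for all $j$. Let $c_0>0$ be a small constant. Take $k=\lfloor c_0L/L_2\rfloor$ for the first assertion and $k=\lfloor c_0L\rfloor$ for the second. Put
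\[
a=\tfrac12\min(1,\tau/C_0),\qquad B=e^{ak}\le M^{1/2},\qquad r=\lceil k/\sqrt{L_2}\rceil .
\]
Then $r\ge\sqrt L$. For each fixed $C$, both $L^C$ and $C^r$ are $e^{o(k)}$, and $(C/r)^r\le e^{-k}$.

\emph{The sets $H$ and $W$.} We describe the construction for cubes $Q_q$ with all $q_j\ge0$, and extend it to the other orthants by reflection. Boundaries of cubes play no role, since Lemma~\ref{lem:newton} allows closed supports and all outputs have densities. Put
\[
p(q)=\prod_jT_j(\tau(q_j+1)),\qquad q'=(\max(q_j-1,0))_{j\le d}.
\]
By \eqref{eq:tail}, $N\mu\ge cMp(q)\,\Leb$ on $Q_q$. Let $H$ be the union of the cubes with $Mp(q)\ge B$. Let $W$ be the union of those with $Mp(q')\ge1/B$.

Since $p$ is nonincreasing in each coordinate, $H\subset W$. For the same reason $H$, which contains the central cubes, is connected through faces. Since $T_j(y)\le e^{-y/C_0}$, the set $W$ has $O(L^d)$ cubes. On $H$ we have $N\mu\ge cB\,\Leb\ge8C_2^r\,\Leb$.

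For $\omega\in Q_q$ we have $\prod_jT_j(|\omega_j|)\le2^dp(q')$. Under $\mu$, the variables $2T_j(|\omega_j|)$ are independent and uniform on $[0,1]$. Outside $W$ their product is at most $4^d/(BM)$, which has probability $O(L^{d-1}/(BM))$. Hence
\begin{equation}\label{eq:beta}
\beta\le e^{-ak+o(k)}.
\end{equation}

\emph{The map $\cS$.} Let $\sigma$ live on $W$, with $\disc\sigma\le1$. For each $Q_q\subset W$, let $g_q=\bar\cN_{\tau q'}(\sigma|_{Q_q})$, with side $\tau$, radius $2\tau$ and order $r$. By Lemma~\ref{lem:newton}, $g_q$ lives on $Q_{q'}$, has density bounded by $e^{o(k)}$, and satisfies $\|\sigma|_{Q_q}-g_q\|_D\le e^{-k}$. We set
\[
\cS\sigma=\sum_{Q_q\subset W}\kappa_q*g_q .
\]
The measures $\kappa_q$ will have mass one and will not depend on $\sigma$. We choose them so that $\kappa_q*g_q$ lives on $H$ and
\begin{equation}\label{eq:kappa}
|\kappa_q*g_q|\le e^{-ak+o(k)}N\mu,\qquad\|\kappa_q\|\le M^{\theta/(4d)},\qquad\|\kappa_q-\delta_0\|_D\le e^{-k}.
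\end{equation}

If $Q_{q'}\subset H$, take $\kappa_q=\delta_0$. Otherwise $1/B\le Mp(q')<B$, so some coordinate $j$ satisfies
\begin{equation}\label{eq:light}
T_j(\tau(q'_j+1))\le M^{-1/(2d)}.
\end{equation}
Fix such a $j$. Let $A$ and $F(w)=\sum_sF_sw^s$ be given by Lemma~\ref{lem:filter} with $\varrho=e^{-\tau/C_0}$.

\emph{Case 1: $q_j'\ge Ak$.} Take $\kappa_q=\sum_{s=k}^{Ak}F_s\delta_{-s\tau\be_j}$. Then $\hat\kappa_q(z)=F(e^{-i\tau z_j})$, which gives the last bound in \eqref{eq:kappa}. By \eqref{eq:tail}, for $k\le s\le Ak$,
\[
Mp(q'-s\be_j)\ge\varrho^{-s}/B\ge B,\qquad |F_s|\le e^{-k}\varrho^{-s}\le e^{-ak}Mp(q'-s\be_j).
\]
So the translated cubes lie in $H$, and the first bound holds. The second holds for small $c_0$, because $\|\kappa_q\|\le e^{Ck}$ with $C$ independent of $c_0$.

\emph{Case 2: $q_j'<Ak$.} Under the additional tail assumption, \eqref{eq:light} forces $q_j'\ge cL$, so this case does not occur when $c_0$ is small. We may therefore assume $k=\lfloor c_0L/L_2\rfloor$, and then $B=M^{o(1)}$.

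Apply Lemma~\ref{lem:newton} in one dimension, along the $j$th axis, to $\delta_0$. Use $u=v=-\tau q_j'$, side $\tau$, radius $\tau Ak$ and order $\lceil eC_1Ak\rceil$, and call the result $\kappa_q$. It satisfies $\|\kappa_q-\delta_0\|_D\le e^{-k}$. Also $\|\kappa_q\|\le e^{Ck\log k}\le M^{\theta/(4d)}$ for small $c_0$. The measure $\kappa_q*g_q$ lives on the two cubes obtained from $q'$ by setting its $j$th index to $0$ or $1$. By \eqref{eq:light}, both have $Mp\ge M^{1/(2d)}/(4B)$. They therefore lie in $H$, and $|\kappa_q*g_q|\le M^{-1/(4d)+o(1)}N\mu$. This proves \eqref{eq:kappa}.

Summing over the $O(L^d)$ cubes gives \eqref{eq:sweep} with $\Theta=M^{\theta/2}$ and $\varepsilon=e^{-k+o(k)}$. Proposition~\ref{prop:transfer} and \eqref{eq:beta} yield $MD_M^*\le M^\theta$ and $\E\cE_M^2\le M^{-2}e^{-ak+o(k)}$. The two choices of $k$ give the two assertions. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{pf:gauss}

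Use unit grid cubes, and put
\[
\delta=L_3^{-1/2},\qquad r=\lfloor2(1-\delta)\theta L/L_3\rfloor,\qquad s=\lceil\sqrt r\rceil,\qquad R=\sqrt{LL_2}.
\]
Then $s\le R\le r/C_1$. Let $H=[0,s)^d$ and $W=[-R,R]^d$. Let $\cS=\bar\cN_0$, with side $s$, radius $R$ and order $r$.

Fixed powers of $L$ and factors $e^{O(r)}$ are $M^{o(\delta)}$. In particular, the density of $N\mu$ on $H$ is at least $Me^{-O(r)}=M^{1-o(\delta)}$, which exceeds $8C_2^r$. Next,
\[
\log(C_1R/s)=\tfrac12L_3+O(\log L_3),\qquad\log(C_1R/r)=-(\tfrac12+o(1))L_2 .
\]
Let $\disc\sigma\le1$. By Lemma~\ref{lem:newton}, both the density and the total variation of $\cS\sigma$ are at most $\Theta=M^{(1-\delta)\theta+o(\delta)}$. Since $(1-\delta)\theta\le1-\delta$, condition \eqref{eq:sweep} holds, with
\[
\varepsilon=2^d(C_1R/r)^r=\exp\big(-(\theta+o(1))LL_2/L_3\big).
\]
Finally, $(C_2/r)^r\le\varepsilon$ and $\beta\le dMe^{-LL_2/2}\le\varepsilon^2$. Proposition~\ref{prop:transfer} gives $MD_M^*\le M^\theta$ and $\E\cE_M^2\le\exp(-(2\theta+o(1))LL_2/L_3)$. \qed

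\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Fix a segment $\x_0+[0,\ell]\be_1\subset\cX$ with $0<\ell\le1$. The following lemma identifies frequencies too large to be canceled by the others.

\begin{lemma}\label{lem:lower}
There is $C_3=C_3(d,\x_0)$ with the following property. Consider an RQMC point set with $MD_M^*\le B$, where $B\ge1$. Let $k\ge1$ be an integer, and let $s>0$ and $1\le\Omega_0<\Omega$ satisfy $2ks\le\ell$ and $s(\Omega+1)\le\pi/2$. Put $f(y)=\sin^{2k}(sy)$ and $\cB=[-\Omega_0,\Omega_0]^d$. If $M\mu(\cB^c)\le1$ and
\begin{equation}\label{eq:lowcond}
C_3B\,\Omega_0^df(\Omega_0)+M\int_{|y|>\Omega_0}f\dd\mu_1\le\tfrac12f(\Omega),
\end{equation}
then $V_M\ge f(\Omega)^2\mu_1([\Omega,\Omega+1])/(8M)$.
\end{lemma}

\begin{proof}
The measure $\chi=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\delta_{\x_0+2sj\be_1}$ lives on $\cX$ and has $\|\chi\|=1$. Let $J=\iint(K_M-K)\dd\chi\dd\chi$. Minkowski's inequality gives $\E J^2\le V_M$. We have $\hat\chi(\omega)=e^{i\varphi(\omega)}\sin^k(s\omega_1)$, where $\varphi(\omega)=\x_0^\top\omega+ks\omega_1-k\pi/2$. Hence
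\begin{equation}\label{eq:J}
MJ=\int Y\dd\sigma,\qquad Y(\omega,b)=2f(\omega_1)\cos^2(2\pi b+\varphi(\omega))\ge0,
\end{equation}
where $\sigma=\sum_i\delta_{(\omega^{(i)},b_i)}-M\mu\otimes\Leb|_{[0,1]}$. Note that $\disc\sigma\le2^{d+1}B$.

The function $f$ is even and increases on $[0,\Omega+1]$. Since $ks\le1$, all mixed first derivatives of $Y$ are bounded by $C(f+|f'|)(\omega_1)$. Also $\int_{-\Omega_0}^{\Omega_0}|f'|=2f(\Omega_0)$. So \eqref{eq:KH} gives
\[
\Big|\int_{\cB\times[0,1]}Y\dd\sigma\Big|\le CB\,\Omega_0^df(\Omega_0).
\]
In addition, $M\int_{\cB^c}f(\omega_1)\dd\mu\le f(\Omega_0)+M\int_{|y|>\Omega_0}f\dd\mu_1$.

Let $n_*$ count the indices with $\omega^{(i)}_1\in[\Omega,\Omega+1]$ and $\cos^2(2\pi b_i+\varphi(\omega^{(i)}))\ge1/2$. Each such point has $\omega^{(i)}\notin\cB$ and $Y\ge f(\Omega)$. With $C_3=C+1$, the last two bounds and \eqref{eq:lowcond} give $MJ\ge(n_*-\frac12)f(\Omega)$. Thus $M^2J^2\ge n_*f(\Omega)^2/4$. The uniform marginals give $\E n_*=\frac M2\mu_1([\Omega,\Omega+1])$, and the lemma follows.
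\end{proof}

\emph{Part (a).} Fix $\delta>0$ and take
\[
B=M^\theta,\quad k=\lceil(\theta+\delta)L/L_3\rceil,\quad s=\frac{\ell}{2k},\quad\Omega_0=2\sqrt L,\quad\Omega=\frac{\sqrt{LL_2}}{L_3}.
\]
Then $M\mu(\cB^c)\to0$ and $s\Omega=L^{-1/2+o(1)}$. Consequently
\[
\frac{f(\Omega)}{f(\Omega_0)}\ge\Big(\frac{\Omega}{2\Omega_0}\Big)^{2k}=M^{\theta+\delta+o(1)},\qquad f(\Omega)=e^{-(1+o(1))kL_2}.
\]
For $y\ge\Omega_0$ we have $|\sin(sy)|/y\le\sin(s\Omega_0)/\Omega_0$. Since $k\le\Omega_0^2/8$, this gives $f(y)\le f(\Omega_0)(y/\Omega_0)^{2k}\le f(\Omega_0)e^{y^2/8}$. So the integral term in \eqref{eq:lowcond} is at most $CMe^{-3L/2}f(\Omega_0)$, and \eqref{eq:lowcond} holds. As $\mu_1([\Omega,\Omega+1])/M=\exp(-o(LL_2/L_3))$, Lemma~\ref{lem:lower} gives
\[
V_M\ge\exp\big(-(2\theta+2\delta+o(1))LL_2/L_3\big).
\]
Since $\delta$ is arbitrary, (a) follows.

For the other parts, let $\Omega\to\infty$ and take $s=\pi/(2\Omega+2)$ and $k=\lfloor\ell\Omega/\pi\rfloor$. Then $f(\Omega)=\cos^{2k}s\to1$. If
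\begin{equation}\label{eq:simple}
M\mu(\cB^c)\to0\qquad\text{and}\qquad B\,\Omega_0^d\sin^{2k}\Big(\frac{\pi\Omega_0}{2\Omega}\Big)\to0,
\end{equation}
then the lemma gives $V_M\ge\mu_1([\Omega,\Omega+1])/(9M)$ for large $M$. The choice $B=M$ is always allowed.

\emph{Part (b).} Take $B=M$, $\Omega_0=2L$ and $\Omega=CL$ with $C$ large. Then \eqref{eq:simple} holds, and $\mu_1([\Omega,\Omega+1])\ge cM^{-C}$.

\emph{Part (c).} Choose even integers $M_n\ge4$ with $\sqrt{\log M_{n+1}}>\log M_n$. Let $\Lambda$ be smooth and nondecreasing on $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda=\log M_n$ on $[\sqrt{\log M_n},\log M_n]$ for every $n$. Define each $\mu_j$ by symmetry and $T_j(y)=\frac12e^{-y-\Lambda(y)}$ for $y\ge0$. Its density is continuous and at least $T_j(|y|)$, so Condition~\ref{cond} holds with $C_0=1$.

For $M=M_n$, take $B=M$, $\Omega_0=\sqrt L$ and $\Omega=2\pi L/(\ell L_2)$. Then $M\mu(\cB^c)\le de^{-\sqrt L}$, and the power of the sine in \eqref{eq:simple} is $M^{-2+o(1)}$. So \eqref{eq:simple} holds. Finally, $\mu_1([\Omega,\Omega+1])\ge ce^{-\Omega}/M$, which gives (c).

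\emph{Part (d).} Fix $\delta>0$. Take $\Omega_0=\sqrt{2L}$ for the Gaussian kernel and $\Omega_0=(1+\delta)L$ for the Cauchy kernel. In both cases take $\Omega=(1+\delta)\Omega_0$ and $B=CL^a$. Then $M\mu(\cB^c)\to0$, and the power of the sine is at most $e^{-c\sqrt L}$. So \eqref{eq:simple} holds. Since $\mu_1([\Omega,\Omega+1])=M^{-(1+\delta)^2+o(1)}$ and $\delta$ is arbitrary, (d) follows. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{pf:det}

In Appendices~\ref{pf:general} and~\ref{pf:gauss}, the first three terms on the right of \eqref{eq:master} tend to zero. Hence $\cE_M\le(4+o(1))/M$ almost surely.

For the converse, we may assume that $\mu_1$ has unbounded support. By \eqref{eq:tail} its support is then $\R$. Use \eqref{eq:J} with $k=1$ and $s\le\ell/2$ to get
\[
\cE_M\ge J\ge\frac1MY(\omega^{(1)},b_1)-\int\sin^2(sy)\dd\mu_1(y).
\]
The essential supremum of $Y(\omega^{(1)},b_1)$ is $2$ for every $s$. The integral tends to zero as $s\to0$. \qed

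\subsection{Proof of Theorem~\ref{thm:krr}}\label{pf:krr}

Let $\mathbf K_M$ and $\mathbf k_{M,\x}$ be the analogues of $\mathbf K$ and $\mathbf k_\x$ for $K_M$. Both Gram matrices are positive semidefinite. We have $\|\mathbf K-\mathbf K_M\|\le n\cE_M$, $\|\mathbf k_\x-\mathbf k_{M,\x}\|\le\sqrt n\,\cE_M$ and $\|\mathbf k_\x\|\le\sqrt n$. The resolvent identity therefore gives
\[
|\hat f_{\lambda,M}(\x)-\hat f_\lambda(\x)|\le\cE_M\,(\lambda^{-1}+\lambda^{-2})\,\|\mathbf y\|/\sqrt n .
\]
By independence, the expected squared supremum is at most $4n^4\,\E y_1^2\,\E\cE_M^2$. For the stated $M$ we have $LL_2/L_3=(4/\theta+o(1))\log n$. Theorem~\ref{thm:gauss} then gives $\E\cE_M^2\le n^{-8+o(1)}$. \qed

\section{Supplementary Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:sample}
There is $\Delta=O(L^{2d+1})$, with $\Delta\ge1$ and depending only on $d$ and $M$, such that the following hold.
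\begin{enumerate}
\item[(a)] Every measure $0\le\nu\le N\mu$ of integer mass has a sample $P$ with $\disc(P-\nu)\le\Delta$.
\item[(b)] Let $P$ be a sample of $N\mu$ with $\disc(P-N\mu)\le B$. Then there is an RQMC point set of size $M$ with $K_M(\x,\x')=N^{-1}\operatorname{Re}\hat P(\x-\x')$ and $MD_M^*\le3(B+\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a rounding statement. Let $y_1,\dots,y_n\in\R^d$ with $n\le N^d$, and let $x\in[0,1]^n$ have integer sum. Then there is a random $\xi\in\{0,1\}^n$ with the same sum such that
\begin{equation}\label{eq:BF}
\E\xi=x,\qquad\disc\sum_i(\xi_i-x_i)\delta_{y_i}\le\Delta_0=O(L^{2d}).
\end{equation}
To see this, replace coordinates by ranks, breaking ties arbitrarily, and let $m=\lceil\log_2n\rceil+1$. Each point lies in at most $t=m^d$ products of dyadic rank intervals. The points in any box form a disjoint union of at most $(2m)^d$ such products.

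Suppose that $f>0$ entries of the current vector are fractional. Then $f\ge2$, since the sum is an integer. Fewer than $f/2$ dyadic products contain more than $2t$ fractional entries. So some nonzero direction, supported on the fractional entries, preserves the sums over these products and the total sum. Along this direction, move to one of the two endpoints of the feasible segment in $[0,1]^n$, with probabilities that make the mean step zero. At least one more entry becomes integral. Repeat until all entries are integral. The sum over a dyadic product changes only after it has at most $2t$ fractional entries, so it changes by at most $2t$. This proves \eqref{eq:BF}.

(a) Divide the $j$th axis into $N$ intervals of $\mu_j$-measure $1/N$. The $N^d$ resulting cells have $\nu$-measure at most one. Apply \eqref{eq:BF} to these masses, located at the cell indices. In each selected cell draw one point from $\nu$ conditioned on that cell. A box consists of a block of whole cells and a remainder covered by $2d$ slabs, each one cell wide. A slab has $\nu$-measure at most $1$ and $P$-measure at most $1+\Delta_0$. Hence $\disc(P-\nu)\le\Delta_0+2d(1+\Delta_0)$.

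(b) Condition on $P$ and attach the interval $[0,1)$ to its $N$ points. Recursively split each group of $n\ge2$ points in two, using \eqref{eq:BF} with all weights equal to $\lfloor n/2\rfloor/n$. Split its interval in the same proportion. Give each singleton a uniform phase $b$ in its interval. By induction on the group size, every phase is conditionally uniform on $[0,1)$.

Each part has at most $2/3$ of the points of its parent. By induction, a group $P'$ of $n$ points has $\disc(P'-nP/N)\le3\Delta_0$. Any interval of phases is a union of $O(L)$ group intervals and parts of two singleton intervals. So the $N$ pairs $(\omega,b)$ have discrepancy at most $B+O(L\Delta_0)$ with respect to $N\mu\otimes\Leb|_{[0,1]}$.

Now add the pair $(\omega,b+1/4\bmod1)$ for each $(\omega,b)$. This at most triples the discrepancy. It gives the stated $K_M$, because $\cos\alpha\cos\alpha'+\sin\alpha\sin\alpha'=\cos(\alpha-\alpha')$. Apply $\Phi_j$ to the $j$th coordinate and order the $M$ points at random. Their mean measure is $M\,\Leb$, so each of them is uniform.
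\end{proof}

Let $\sigma$ live on a closed box with lower corner $a$, and let $f$ be smooth. Applying the fundamental theorem of calculus in each variable gives the Koksma--Hlawka bound
\begin{equation}\label{eq:KH}
\Big|\int f\dd\sigma\Big|\le\disc(\sigma)\sum_{I}\int|\partial^If(y_I,a_{I^c})|\dd y_I .
\end{equation}
Here $I$ runs over all sets of coordinates, and $y_I$ runs over the corresponding face of the box.

For $\sigma$ living on $v+[-R,R]^d$, let $[\sigma]_{v,R}$ be the supremum of $|\int f\dd\sigma|$ over polynomials $f$ bounded by one on the polydisc $\{\zeta\in\mathbb C^d:\max_j|\zeta_j-v_j|\le3R\}$. Cauchy's estimate gives $|\partial^If|\le(2R)^{-|I|}$ on $v+[-R,R]^d$. For $\omega,\omega'$ in this box we therefore have
\begin{equation}\label{eq:semi}
[\sigma]_{v,R}\le2^d\disc\sigma,\qquad[\delta_\omega]_{v,R}\le1,\qquad[\delta_\omega-\delta_{\omega'}]_{v,R}\le\|\omega-\omega'\|_1/R .
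\end{equation}

\begin{lemma}\label{lem:newton}
Put $C_1=16edD$. Let a side $\tau$, a radius $R$ and an integer order $r$ satisfy $0<\tau\le R\le r/C_1$. Let $h=\tau/r$ and $u\in v+[0,h)^d$. There is a mass-preserving linear map $\cN_u$ from signed measures on $v+[-R,R]^d$ to signed measures on $u+h\{0,\dots,r-1\}^d$ such that
\[
\|\cN_u\sigma\|\le(C_1R/\tau)^r[\sigma]_{v,R},\qquad\|\sigma-\cN_u\sigma\|_D\le(C_1R/r)^r[\sigma]_{v,R}.
\]
The average $\bar\cN_v\sigma$ of $\cN_u\sigma$ over $u\in v+[0,h)^d$ obeys the same bounds. It lives on $v+[0,\tau)^d$ and has density bounded by $h^{-d}(C_1R/\tau)^r[\sigma]_{v,R}$.
\end{lemma}

\begin{proof}
We truncate Newton's forward difference series by total degree. With products of measures denoting convolution, set
\[
\cN_u\sigma=\sum_{|\alpha|<r}c_\alpha\,\delta_u\prod_j(\delta_{h\be_j}-\delta_0)^{\alpha_j},\qquad c_\alpha=\int\prod_j\binom{(\omega_j-u_j)/h}{\alpha_j}\dd\sigma(\omega).
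\]
The mass and the support are as claimed. On the polydisc, $y=(\zeta-u)/h$ has $\|y\|_1\le br$, where $b=4dR/\tau$. Comparison with the coefficients of $(1-X)^{-br}$ gives
\[
\sum_{|\alpha|=s}\prod_j\Big|\binom{y_j}{\alpha_j}\Big|\le\binom{br+s-1}{s}\le(2eb)^{\max(r,s)}.
\]
For $s\ge r$ the last step uses $s!\ge(s/e)^s$, and for $s<r$ it uses monotonicity in $s$. Testing $\sigma$ against sums of these polynomials with suitable signs gives $\sum_{|\alpha|=s}|c_\alpha|\le(2eb)^{\max(r,s)}[\sigma]_{v,R}$. Hence $\|\cN_u\sigma\|\le(4eb)^r[\sigma]_{v,R}$, which implies the first bound.

For $z\in[-D,D]^d$, put $X_j=e^{ihz_j}-1$, so that $|X_j|\le Dh<1$. The binomial series gives $\hat\sigma(z)=e^{iz^\top u}\sum_\alpha c_\alpha X^\alpha$. The terms with $|\alpha|<r$ form the transform of $\cN_u\sigma$. Since $2ebDh=C_1R/(2r)\le1/2$, the other terms sum to at most $2(C_1R/(2r))^r[\sigma]_{v,R}$. This gives the second bound. Averaging over $u$ spreads each atom over its own cube of side $h$, which gives the last claim.
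\end{proof}

\begin{lemma}\label{lem:dipole}
For every integer $r\ge2$ there is a set $G\subset[0,1-1/r]\cup\{1\}$ with $|G|\le r(r^2+1)$ and the following property. For each $x\in\R$ there is a random integer-valued measure $Z$ of mass zero on $G$ such that $\E Z=x(\delta_1-\delta_0)$,
\[
\|Z-\E Z\|\le C^r,\qquad\text{and}\qquad|\hat Z(\xi)-x(e^{i\xi}-1)|\le(3|\xi|)^r+(2/r)^r\quad\text{for }|\xi|\le1.
\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We round, rewrite the rounding error on a grid of half the spacing, and repeat. Let $J=r^2$ and $p_0(X)=xX$. Given the polynomial $p_j$, form $q_j$ by rounding each coefficient at random to its floor or ceiling, without bias. Put $s_j=p_j-q_j$ and write
\[
s_j(2X+X^2)=p_{j+1}(X)+t_{j+1}(X),
\]
where $p_{j+1}$ collects the terms of degree below $r$. All these polynomials vanish at $0$, and $\deg q_j\le\min(2^j,r-1)$. The absolute values of the coefficients of $p_{j+1}+t_{j+1}$ sum to at most $\sum_{m<r}3^m\le3^r/2$.

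With powers denoting convolution, define
\[
Z=\sum_{j=0}^Jq_j(\delta_{2^{-j}}-\delta_0).
\]
This measure is integer-valued and has mass zero. It lives on the set $G$ of points $m2^{-j}$ with $0\le j\le J$ and $0\le m\le\min(2^j,r-1)$. Such a point either equals $1$ or is at most $m/(m+1)\le1-1/r$.

Since $\E s_j=0$, we have $\E q_{j+1}=\E p_{j+1}=0$. So $\E Z=x(\delta_1-\delta_0)$. Also $\|Z-\E Z\|\le2+J2^r(3^r/2+r)\le C^r$.

The numbers $X_j=e^{i\xi2^{-j}}-1$ satisfy $X_j=2X_{j+1}+X_{j+1}^2$ and $|X_j|\le2^{-j}|\xi|$. The recursion therefore telescopes to
\[
xX_0-\hat Z(\xi)=\sum_{j=1}^Jt_j(X_j)+s_J(X_J).
\]
Each $t_j$ has only terms of degree at least $r$, so the sum is at most $(3|\xi|)^r$ in absolute value. The last term is at most $r2^{-r^2}\le(2/r)^r$.
\end{proof}

\begin{lemma}\label{lem:filter}
For $\varrho\in(0,1)$ there is an integer $A\ge1$ such that, for every $k\ge1$, some real polynomial $F(w)=\sum_{s=k}^{Ak}F_sw^s$ satisfies
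\[
F(1)=1,\qquad|F_s|\le e^{-k}\varrho^{-s},\qquad|F(e^{i\xi})-1|\le e^{-k}\quad\text{for }|\xi|\le1.
\]
\end{lemma}

\begin{proof}
The disc $\{|w|\le\varrho\}$ and the arc $\{e^{i\xi}:|\xi|\le1\}$ are disjoint compact sets whose union has connected complement. By Runge's theorem, polynomials uniformly approximate the function equal to $0$ on the disc and $1$ on the arc. Both sets are symmetric under conjugation, so we may take real coefficients. After an affine adjustment of values, we obtain a real polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$, such that $|\phi|\le1/20$ on the disc and $|1-\phi|\le1/20$ on the arc. Let $A=2\deg\phi$ and
\[
F=\sum_{m=k}^{2k-1}\binom{2k-1}{m}\phi^m(1-\phi)^{2k-1-m}.
\]
Then $w^k$ divides $F$, $\deg F\le Ak$ and $F(1)=1$. On the disc, $|F|\le4^k(21/400)^k\le e^{-k}$, and Cauchy's estimate gives the bound on $F_s$. On the arc, the same calculation applies to $1-F$, which is the corresponding sum over $m<k$.
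\end{proof}

\end{document}
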